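# SHORT PROOFS OF THE FAILURE MODES OF ADJOINT SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of Adjoint Sampling computes its exact update for Gaussian distributions and deduces that the iteration can be unstable. It also shows that the update reacts exponentially weakly to a missing mode or to incorrect mixture weights. We give short, self-contained proofs of these theorems. For Gaussians, centering the path at the current mean turns the update into one Wiener integral, from which the new mean and variance can be read off. For mixtures, one overlap integral, with Doob's inequality and Girsanov's theorem, treats missing modes and incorrect weights together. This argument needs no cutoff parameters or tail asymptotics, and its bounds hold along whole trajectories with a better exponent.

## 1 INTRODUCTION

A diffusion sampler learns a drift that steers Brownian motion to a density known only up to normalization. Adjoint Sampling (AS; Havens et al., 2025), which builds on Adjoint Matching (Domingo-Enrich et al., 2025), learns this drift by repeated regression on the sampler's own output. The desired drift is a fixed point of the procedure.

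Anonymous (2026), cited below as FM, showed that this fixed point can repel. Their main result is the exact update of a Gaussian law (FM, Thm. 3.3), which amplifies errors in the mean when the target is narrow. Two companion results concern separated mixtures (FM, Thms. 3.5 and 3.8). Their proofs compute the updated dynamics explicitly and then simplify or estimate the outcome. **All three proofs become shorter when the update is measured relative to the current distribution from the start.**

**Contributions.** We reprove all three theorems without using any result of FM.

- **The Gaussian update from one identity.** After centering, the mean error enters the dynamics as a constant force. One product rule replaces the two moment equations, the reduction between integrals, and the cancellation that produces the factor $m-\mu$ in FM's Appendix A.
- **Both mixture theorems from one estimate.** We bound the average score difference by the arithmetic–geometric mean inequality. This replaces the domain splitting, the two tail estimates and the balancing of their parameters in FM's Appendix B, and their reuse in Appendix C.
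- **Two completed steps.** FM state their exit bound for the updated process, but derive it for the single-mode process (their Eq. 89). We prove it for both. We also prove that the variance converges throughout the unstable regime, which FM illustrate numerically.

**Related work.** To our knowledge, FM contains the only earlier proofs of these theorems. Our ingredients are known. The Gaussian argument uses the usual integrating factor, as FM's does; the saving comes from centering first and integrating pathwise. Our Eq. 8 is an explicit form of the description of AS as a projection followed by a gradient step (Havens et al., 2025, Thm. 3.2). The projected drift is that of Föllmer (1985), and Blessing et al. (2026) derive AS from its conditional-expectation formula. The combination of Girsanov's theorem and Jensen's inequality in Prop. 3.4 is adapted from Lehec's (2013) proof of the Gaussian logarithmic Sobolev inequality. The insensitivity of scores to the weights of separated components was described by Wenliang & Kanagawa (2021). Balasubramanian et al. (2022) quantify it through the Fisher information of two Gaussian mixtures, and our Eq. 15 is a calculation of that kind. Recent convergence theorems for Newton Matching (Li et al., 2026) and for a discrete fixed-point sampler (He et al., 2026) concern different updates.

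## 2 BACKGROUND: THE IDEALIZED ADJOINT SAMPLING UPDATE

We work in FM's setting, with one dimension, exact regression, and noise normalized to one. The controlled process is

$$\mathrm dX_t=u(X_t,t)\,\mathrm dt+\mathrm dW_t,\qquad X_0=0,\qquad 0\le t\le1. \tag{1}$$

Let $\phi$ be the standard normal density and let $g:=\log(\phi/p^{\rm tar})$. Given the current terminal density $p^{\rm cur}$, the *reciprocal law* $\mathbb P$ is defined by drawing $X_1\sim p^{\rm cur}$ and setting $X_t=tX_1+\beta_t$, where $\beta$ is an independent standard Brownian bridge. Throughout, $\mathbb E$ is expectation under $\mathbb P$. One AS step produces the control

$$u(x,t)=\mathbb E[-g'(X_1)\mid X_t=x], \tag{2}$$

where we take the version continuous in $(x,t)$. We write $\mathbb Q$ for the law of Eq. 1 with this control and $p^{\rm next}$ for its terminal density. The iteration is $p^{\rm cur}\mapsto p^{\rm next}$.

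Besides Itô's formula and isometry, we use three textbook facts (Karatzas & Shreve, 1991). They are needed only for mixtures.

- *Girsanov's theorem.* If $W$ is a Brownian motion, $\theta$ is continuous and adapted, and $\exp(\int_0^1\theta\,\mathrm dW-\frac12\int_0^1\theta^2\mathrm dt)$ has mean one, then $W_t-\int_0^t\theta\,\mathrm d\tau$ is a Brownian motion under the measure with this density.
- *Doob's inequality.* A continuous martingale $D$ satisfies $\mathbb P\{\sup_{t\le1}|D_t|>\lambda\}\le\mathbb E|D_1|/\lambda$ for $\lambda>0$.
- *Uniqueness.* If $u$ is locally Lipschitz in $x$, uniformly in $t$, all solutions of Eq. 1 have the same law.

## 3 THEORETICAL ANALYSIS

We state the results here and give complete proofs in Appendices A–C.

We begin with Gaussian distributions, **to determine when the iteration is unstable**. Let $p^{\rm tar}=\mathcal N(\mu,\sigma^2)$ and $p^{\rm cur}=\mathcal N(m,s^2)$, with $\sigma,s>0$. Define

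$$k:=\frac1{\sigma^2}-1,\qquad \psi(t):=1-t(1-s^2),\qquad \rho(t):=\exp\Big(-\int_t^1\frac{ks^2}{\psi(\tau)}\,\mathrm d\tau\Big).$$

**Theorem 3.1** (Gaussian update; FM, Thms. 3.2 and 3.3)**.** *The updated control is*

$$u(x,t)=\frac{\mu}{\sigma^2}-k\,\frac{s^2x+(1-t)m}{\psi(t)}, \tag{3}$$

*and $p^{\rm next}=\mathcal N(m_+,s_+^2)$, where*

$$m_+-\mu=A_m(m-\mu),\qquad A_m=1-\frac1{\sigma^2}\int_0^1\rho\,\mathrm dt,\qquad s_+^2=\int_0^1\rho^2\,\mathrm dt. \tag{4}$$

*For $s\ne1$, put $\gamma:=ks^2/(1-s^2)$. Then*

$$A_m=\begin{cases}1+\dfrac{\log s^2}{1-s^2},&\gamma=1,\\[3mm] \dfrac{s^{2\gamma}-\sigma^2}{s^2-\sigma^2}=\dfrac{(\gamma-1)(1-s^{2\gamma})-\gamma(1-s^{2(\gamma-1)})}{(1-s^2)(\gamma-1)},&\gamma\ne1,\end{cases} \tag{5}$$

$$s_+^2=\begin{cases}\dfrac{s^2}{1-s^2}\log\dfrac1{s^2},&\gamma=\frac12,\\[3mm] \dfrac{s^2-s^{4\gamma}}{(1-s^2)(2\gamma-1)},&\gamma\ne\frac12.\end{cases} \tag{6}$$

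The theorem follows from the pathwise identity

$$X_1=m+\int_0^1\rho(t)\Big(\frac{\mu-m}{\sigma^2}\,\mathrm dt+\mathrm dW_t\Big). \tag{7}$$

The mean therefore takes a gradient step on $\log p^{\rm tar}$ with step size $\int_0^1\rho\,\mathrm dt$. Its error grows when that step size exceeds $2\sigma^2$. Write $(m_n,s_n^2)$ for the parameters after $n$ steps.

**Corollary 3.2** (Instability)**.** *If $s_0=\sigma\neq1$, then $s_n=\sigma$ for all $n$, and*

$$m_n-\mu=A_*^n(m_0-\mu),\qquad A_*:=1+\frac{\log\sigma^2}{1-\sigma^2}.$$

*We have $A_*<-1$ exactly when $\sigma^2<v_*$, where $v_*\approx0.203$ is the root in $(0,1)$ of $\log(1/v)=2(1-v)$. In that range, any nonzero mean error changes sign at each step and diverges geometrically.*

The next result goes beyond FM's theorem and is not used in any other proof.

**Proposition 3.3** (Arbitrary initial variance)**.** *If $\sigma^2<1$, then $s_n\to\sigma$ for every $s_0>0$. Hence, if $\sigma^2<v_*$, either some $m_n$ equals $\mu$, or $(m_{n+1}-\mu)/(m_n-\mu)\to A_*<-1$.*

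We turn to mixtures, **to bound how much probability one step can move between modes**. With $\nu>0$, let

$$\varphi_L:=\mathcal N(-\nu,\sigma^2),\qquad\varphi_R:=\mathcal N(\nu,\sigma^2),\qquad p_w:=w\varphi_L+(1-w)\varphi_R.$$

Take $p^{\rm tar}=p_\varpi$ with $\varpi\in(0,1)$, and $p^{\rm cur}=p_w$ with $w\in[0,1]$. A missing mode is the endpoint case $w=0$.

Let $b$ be the control that Eq. 2 would give if the target were $p^{\rm cur}$ itself. Subtracting the two controls gives

$$u(x,t)-b(x,t)=\mathbb E[\Delta(X_1)\mid X_t=x],\qquad \Delta:=\Big(\log\frac{p^{\rm tar}}{p^{\rm cur}}\Big)'. \tag{8}$$

**Proposition 3.4** (Size of one step)**.** *The law of Eq. 1 with control $b$ is $\mathbb P$. The process $D_t:=(u-b)(X_t,t)$ is a continuous $\mathbb P$-martingale with $D_1=\Delta(X_1)$. Every event $\mathcal A$ of paths satisfies*

$$\Big(\sqrt{\mathbb Q(\mathcal A)}-\sqrt{\mathbb P(\mathcal A)}\Big)^2\le\tfrac12\,\mathbb E\,\Delta(X_1)^2. \tag{9}$$

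It thus suffices to show that $\Delta$ is small on average under $p^{\rm cur}$, a question that involves neither time nor conditioning. Set

$$\varepsilon:=\frac\sigma\nu,\qquad B:=\frac{2\nu}{\sigma^2}=\frac{2}{\nu\varepsilon^2},\qquad\eta:=\frac{e^{-1/(2\varepsilon^2)}}{2\sqrt{\varpi(1-\varpi)}}.$$

**Theorem 3.5** (Exponentially weak correction)**.** *Define the safe region $\mathcal S_t:=\{x:|u(x,t)-b(x,t)|\le B\sqrt\eta\}$. Let $\mathcal E$ be the event that $X_t\notin\mathcal S_t$ for some $t\in[0,1]$. For every $w\in[0,1]$,*

$$\mathbb P(\mathcal E)\le\sqrt\eta,\qquad\mathbb Q(\mathcal E)\le2\sqrt\eta+B^2\eta,\qquad\sup_{\mathcal A}|\mathbb Q(\mathcal A)-\mathbb P(\mathcal A)|\le B\sqrt{2\eta}. \tag{10}$$

These bounds hold for all parameter values. To recover FM's asymptotic statements, let $\varepsilon\downarrow0$ with $\varpi$ bounded away from $0$ and $1$, and with $\nu$ fixed or bounded below. (FM's bounds also carry the factor $1/\nu$.) We call a quantity *negligible* if it is $\mathcal O(\mathrm{poly}(\varepsilon^{-1})\,e^{-1/(4\varepsilon^2)})$, uniformly in $t$ and $w$. The threshold $B\sqrt\eta$ and all three bounds in Eq. 10 are negligible.

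**Corollary 3.6** (Missing mode; FM, Thm. 3.5 and Cor. 3.6)**.** *Let $w=0$ and $\varpi=\frac12$. Then $u$ and $b$ are FM's controls $u_{G,GMM}$ and $u_{G,G}$. Their difference is negligible on $\mathcal S_t$, and under either control the probability of ever leaving $\mathcal S_t$ is negligible. Moreover,*

$$\mathbb Q\{X_1<0\}\le(1+B^2)\,e^{-1/(2\varepsilon^2)}.$$

FM's proof uses a cutoff $\delta\in(0,1)$ and gives the exponent $\mathcal C=\min\{(1-\delta)^2/4,\,2\delta\}$. Ours gives $\mathcal C=1/4$, which is larger for every $\delta$.

For the last statement, let $K\in\{L,R\}$ label the component from which $X_1$ is drawn. Let $\mathbb P_K$ be the reciprocal law given $K$, and let $r_K(x,t)$ be the probability of $K$ given $X_t=x$. Write $u_K$ and $u_K^G$ for the controls in Eq. 2 with current density $\varphi_K$ and with targets $p_\varpi$ and $\varphi_K$, respectively.

**Corollary 3.7** (Incorrect weights; FM, Thm. 3.8 and Cor. 3.9)**.** *Let $w\in(0,1)$.*

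1. *For each $K$, the difference $u_K-u_K^G$ is negligible on a region that the path leaves with negligible $\mathbb P_K$-probability.*
2. *The difference $u-(r_Lu_L^G+r_Ru_R^G)$ is negligible on a region that the path leaves with negligible probability under both $\mathbb P$ and $\mathbb Q$. The leading term $r_Lu_L^G+r_Ru_R^G$ does not depend on $\varpi$.*
3. *The total variation distance between $p^{\rm next}$ and $p_w$ is negligible. Thus every $w$ is a fixed point to leading order.*

The regions in part 1 depend on the component, as they do in FM's Appendix C.3. This is unavoidable, because $(u_L-u_L^G)-(u_R-u_R^G)=B$ identically at $t=1$.

## 4 DISCUSSION

Both kinds of failure come from the way AS responds to the score difference $\Delta$ at its current samples. For a displaced narrow Gaussian of the correct variance, $\Delta=(\mu-m)/\sigma^2$ is large compared with the displacement, and the step overshoots. For separated components with the wrong weights, $\Delta$ is exponentially small on average, and the step barely changes the law.

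The mixture theorems, here and in FM, describe one update. FM's exponentially long "characteristic" time scales are reciprocals of one-step quantities, and our bounds support them in that same sense. We claim no bound on the number of iterations needed to find a mode. Such a bound would also have to control how the instability amplifies the small errors left by earlier steps.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system (Claude). It uses no numerical experiments, and its proofs have not been machine-checked.

## A THE GAUSSIAN UPDATE

### A.1 Terminal Law and Instability

*Proof of Theorem 3.1.* Under $\mathbb P$, the pair $(X_t,X_1)$ is Gaussian, with $\mathbb EX_t=tm$, $\operatorname{Cov}(X_t,X_1)=ts^2$ and $\operatorname{Var}X_t=t^2s^2+t(1-t)=t\psi(t)$. Linear regression gives $\mathbb E[X_1-m\mid X_t=x]=s^2(x-tm)/\psi(t)$.

Put $c:=(\mu-m)/\sigma^2$. Since $-g'(y)=\mu/\sigma^2-ky=m+c-k(y-m)$, we get

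$$u(x,t)=m+c-\frac{ks^2}{\psi(t)}(x-tm),$$

which is Eq. 3. Because $\rho'=(ks^2/\psi)\rho$, the solution of Eq. 1 satisfies

$$\mathrm d\big[\rho(t)(X_t-tm)\big]=\rho(t)\,(c\,\mathrm dt+\mathrm dW_t).$$

Integrating, with $X_0=0$ and $\rho(1)=1$, gives Eq. 7. Since $\rho$ is deterministic, $X_1$ is Gaussian with the mean and variance in Eq. 4.

It remains to evaluate the integrals when $s\ne1$. Then $\rho=(s^2/\psi)^\gamma$, and the substitution $y=\psi(t)$ gives

$$\int_0^1\Big(\frac{s^2}{\psi}\Big)^q\mathrm dt=\frac{s^2-s^{2q}}{(1-s^2)(q-1)}\quad(q\ne1),\qquad\int_0^1\frac{s^2}{\psi}\,\mathrm dt=\frac{s^2}{1-s^2}\log\frac1{s^2}. \tag{11}$$

Taking $q=2\gamma$ gives Eq. 6. Taking $q=\gamma$ gives Eq. 5, because $(1-s^2)(\gamma-1)=s^2/\sigma^2-1$; in particular, $\gamma=1$ means $s=\sigma$. The longer fraction in Eq. 5 is FM's form. It equals the shorter one because its numerator is $s^{2\gamma}(1-\gamma+\gamma/s^2)-1=s^{2\gamma}/\sigma^2-1$. ∎

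*Proof of Corollary 3.2.* For $s=\sigma$ we have $\gamma=1$, so $s_+=s$ and $A_m=A_*$. By Eq. 11, $1-A_*=\int_0^1(1-t+t\sigma^2)^{-1}\mathrm dt$. This integral is continuous and strictly decreasing in $\sigma^2$, diverges as $\sigma\downarrow0$, and equals $1$ at $\sigma=1$. It therefore exceeds $2$ exactly when $\sigma^2<v_*$. ∎

### A.2 Convergence of the Variance

*Proof of Proposition 3.3.* Use the precisions $a=s^{-2}$, $a_+=s_+^{-2}$ and $a_*=\sigma^{-2}$. For fixed $a$, set $T:=(\log a)/(a-1)$, with $T:=1$ if $a=1$, and

$$f(z):=\Big(\int_0^Te^{-z\tau}\mathrm d\tau\Big)^{-1}=\frac{z}{1-e^{-Tz}}.$$

The first form shows that $f'>0$. The second shows that $f(z)-f(-z)=z$, so $f'(z)+f'(-z)=1$. Hence $0<f'<1$.

We have $f(a-1)=a$. Since $(2\gamma-1)(a-1)=2a_*-a-1$, Eq. 6 reads $a_+=f(2a_*-a-1)$, and this extends to $a=1$ by continuity. The mean value theorem gives $a_+-a=2\theta(a_*-a)$ for some $\theta\in(0,1)$. Therefore

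$$|a_+-a_*|<|a-a_*|\qquad\text{whenever }a\ne a_*. \tag{12}$$

For $\sigma^2<1$ we have $\rho\le1$, so $a_+\ge1$. With Eq. 12, this confines the iterates to a compact subset of $(0,\infty)$, and $|a_n-a_*|$ decreases to a limit. The update is continuous by Eq. 4, so any limit point $a$ satisfies $|a_+-a_*|=|a-a_*|$. Thus $a=a_*$, and $s_n\to\sigma$. The last claim follows because $A_m$ is continuous in $s$, again by Eq. 4. ∎

## B THE SIZE OF ONE STEP

*Proof of Proposition 3.4.* The first part is Föllmer's construction, which we include for completeness. Put $h:=p^{\rm cur}/\phi$ and $H(x,t):=\int h(x+\sqrt{1-t}\,z)\phi(z)\,\mathrm dz$. Since $\mathbb P$ has Brownian bridges, its density with respect to Wiener measure is $h(X_1)$. Let $\mathcal F_t$ be the filtration of $X$. Bayes' rule and the Markov property of Brownian motion give

$$\mathbb E[f(X_1)\mid\mathcal F_t]=\frac1{H(X_t,t)}\int(fh)(X_t+\sqrt{1-t}\,z)\,\phi(z)\,\mathrm dz. \tag{13}$$

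The functions $h$ and $g'h$ and their first two derivatives are $\mathcal O(e^{\alpha y^2/2})$ for some $\alpha\in(0,1)$. We may therefore differentiate under these integrals in $x$, and the results are continuous on $\mathbb R\times[0,1]$. In particular, $u$ and $b$ are locally Lipschitz in $x$, so each determines at most one law in Eq. 1.

Taking $f=h'/h$ in Eq. 13 shows that $b=\partial_xH/H$. Under Wiener measure, Itô's formula shows that the density process $H(X_t,t)$ satisfies $\mathrm dH=\partial_xH\,\mathrm dX=Hb\,\mathrm dX$. By Girsanov's theorem, $\widetilde W_t:=X_t-\int_0^tb(X_\tau,\tau)\,\mathrm d\tau$ is a $\mathbb P$-Brownian motion. This is the first claim. Taking $f=\Delta$ and using Eq. 8 gives $D_t=\mathbb E[\Delta(X_1)\mid\mathcal F_t]$, which is the second.

The function $\Delta$ is bounded, by the direct calculation in Eq. 14 below. Hence $D$ is bounded, and

$$\Lambda:=\exp\Big(\int_0^1D_t\,\mathrm d\widetilde W_t-\frac12\int_0^1D_t^2\,\mathrm dt\Big)$$

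has mean one. Under $\Lambda\,\mathrm d\mathbb P$, the process $X$ has drift $b+D=u$, so this measure is $\mathbb Q$. Using $1-y\le-\log y$ and then Jensen's inequality,

$$\mathbb E(\sqrt\Lambda-1)^2=2\,\mathbb E(1-\sqrt\Lambda)\le-\mathbb E\log\Lambda=\frac12\int_0^1\mathbb ED_t^2\,\mathrm dt\le\frac12\,\mathbb E\,\Delta(X_1)^2.$$

Finally, $\sqrt{\mathbb Q(\mathcal A)}$ and $\sqrt{\mathbb P(\mathcal A)}$ are the $L^2(\mathbb P)$ norms of $\mathbf 1_{\mathcal A}\sqrt\Lambda$ and $\mathbf 1_{\mathcal A}$. The triangle inequality gives Eq. 9. ∎

## C MISSING MODES AND INCORRECT WEIGHTS

*Proof of Theorem 3.5.* Differentiation gives $p_w'/p_w=(\nu-x)/\sigma^2-Bw\varphi_L/p_w$. Therefore

$$\Delta=B\Big(\frac{w\varphi_L}{p_w}-\frac{\varpi\varphi_L}{p_\varpi}\Big)=B(w-\varpi)\frac{\varphi_L\varphi_R}{p_w\,p_\varpi}. \tag{14}$$

Both fractions in parentheses lie in $[0,1]$, so $|\Delta|\le B$. Next, $p_\varpi\ge2\sqrt{\varpi(1-\varpi)\varphi_L\varphi_R}$ and $\sqrt{\varphi_L\varphi_R}=e^{-1/(2\varepsilon^2)}\mathcal N(x;0,\sigma^2)$. Hence

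$$\mathbb E|\Delta(X_1)|\le B\int\frac{\varphi_L\varphi_R}{p_\varpi}\,\mathrm dx\le B\eta,\qquad\text{and so}\qquad\mathbb E\,\Delta(X_1)^2\le B^2\eta. \tag{15}$$

Doob's inequality for $D$ gives $\mathbb P(\mathcal E)\le B\eta/(B\sqrt\eta)=\sqrt\eta$. By Eq. 9, the numbers $\sqrt{\mathbb Q(\mathcal A)}$ and $\sqrt{\mathbb P(\mathcal A)}$ differ by at most $B\sqrt{\eta/2}$. Consequently, for every event $\mathcal A$,

$$\mathbb Q(\mathcal A)\le2\,\mathbb P(\mathcal A)+B^2\eta,\qquad|\mathbb Q(\mathcal A)-\mathbb P(\mathcal A)|\le B\sqrt{2\eta}. \tag{16}$$

These give the other two bounds in Eq. 10. ∎

*Proof of Corollary 3.6.* The controls $b$ and $u$ generate $\mathbb P$ and $\mathbb Q$, so Theorem 3.5 gives the claims about $\mathcal S_t$. Here $\eta=e^{-1/(2\varepsilon^2)}$. Since $\varphi_R\le\sqrt{\varphi_L\varphi_R}$ on $x<0$, we have $\mathbb P\{X_1<0\}\le\eta/2$. Now apply Eq. 16. ∎

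*Proof of Corollary 3.7.* The pair $(u_K,u_K^G)$ is the pair $(u,b)$ for $w=1$ if $K=L$, and for $w=0$ if $K=R$. Part 1 is therefore Theorem 3.5 at these two weights.

Let $H_K$ be the function $H$ of Appendix B for the current density $\varphi_K$. By linearity, $H=wH_L+(1-w)H_R$. By Bayes' rule, $r_L=wH_L/H$ and $r_R=(1-w)H_R/H$. Thus

$$b=\frac{\partial_xH}{H}=r_L\frac{\partial_xH_L}{H_L}+r_R\frac{\partial_xH_R}{H_R}=r_Lu_L^G+r_Ru_R^G.$$

The definition of $b$ does not involve $\varpi$, so part 2 is Theorem 3.5 at weight $w$. Part 3 is the last bound of Eq. 10, applied to events determined by $X_1$. ∎
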